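\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SD}{\mathcal{S}^{D}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\Sig}{\hat{\boldsymbol{\Sigma}}}
\newcommand{\mS}{m_{\mathcal{S}}}
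\newcommand{\mR}{m_{\mathbb{R}}}
\newcommand{\mrow}{m_{\mathrm{row}}}
\DeclareMathOperator{\ilr}{ilr}

\title{\bf Unperturbed Rows on the Simplex:\\
A Short Proof of Non-Equivalence for\\ Cellwise Contamination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Independent contamination of the parts of a composition does not
produce independent contamination of its isometric log-ratio
coordinates. This is the non-equivalence theorem of \citet{Templ2026}.
We prove it by comparing two probabilities. If $c$ is the chance that
two parts receive the same contamination factor, then the whole
log-ratio vector is unchanged with probability at least $c^{D-1}$,
whereas independent coordinates would make this probability strictly
smaller than $c^{D-1}$. The first bound is Jensen's inequality, and the
second follows by completing a square. The argument covers every
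contrast matrix and every contamination law in the theorem, including
the discrete laws that the original proof misses. It uses no moments,
densities or characteristic functions. Two complements treat the
distribution of the observed data and the breakdown factor $(D-1)/D$.
That factor fails in the generality originally stated, and we give a
short proof of it for the standard estimators.
\end{abstract}

\noindent\textit{MSC 2020:} 62F35, 62E10, 60E15

\section{Introduction}\label{sec:intro}

Suppose that a laboratory reports the sand, silt and clay content of a
sediment, and that each reading, independently of the others, is
occasionally multiplied by a wrong factor. The analyst converts the
three parts to two isometric log-ratio (ilr) coordinates
\citep{Aitchison1986,Egozcue2003}. Can the errors in these coordinates
again be treated as independent, as in the cellwise model of
\citet{Alqallaf2009}? According to \citet[Theorem~3.9]{Templ2026} they
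cannot, for any number $D\geq3$ of parts and any choice of basis. This
non-equivalence theorem is that paper's central reason for developing
methods specific to the simplex, and it is the result we reprove.

\paragraph{The idea of the proof.}
We ask how often the error is zero. The log-ratio vector stays fixed
when all $D$ contamination factors coincide, which takes $D-1$
coincidences. These reinforce one another, because they involve a
common value. A single coordinate stays fixed no more often than one
coincidence occurs. The $D-1$ coordinates therefore stay fixed together
too often to be independent.

\paragraph{Earlier work.}
The additivity of ilr errors under multiplicative perturbation is
classical; \citet{Mert2016} use it to study measurement error. The proof
of \citet{Templ2026} finds a line, different from the coordinate axes,
which carries positive probability under the simplex model, and argues
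that the line is null under any independent model. That step treats a
non-degenerate error law as continuous. It fails for laws with atoms,
and when the raw factors are discrete, discrete error laws are the only
candidates (Remark~\ref{rem:atoms}).

A complete proof can be obtained from the theorem of
\citet{Darmois1953} and \citet{Skitovich1954}: if two linear forms in
independent variables are independent, then each variable occurring in
both is normal or constant. This moves the work into a deeper result,
whose usual proof needs finite differences of log-characteristic
functions and Marcinkiewicz's theorem; see \citet{Forre2026}. Our proof
does without these. Its two inequalities are familiar. In particular,
the non-strict bound in Step~2 is the two-summand case of a
Littlewood--Offord inequality of \citet{Juskevicius2021}. The comparison
is also related in spirit to the entropy argument of \citet{Yeredor2010}
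for independent components over finite fields. We are not aware of an
earlier statement of inequality~\eqref{eq:main}.

The paper contains one main proof and two complements, on which that
proof does not depend.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item \textbf{Non-equivalence} (Section~\ref{ssec:main}).
  Theorem~\ref{thm:main} is proved from the definitions in three short
  steps, under the original hypotheses. It shows in addition that the
  indicators of the perturbed coordinates are already dependent.
\item \textbf{Observed distributions} (Section~\ref{ssec:observed}).
  The two models also give different laws to the observed vector, when
  their clean laws agree or are both normal.
\item \textbf{Breakdown values} (Section~\ref{sec:breakdown}).
  The other principal claim of \citet{Templ2026}, the factor $(D-1)/D$,
  is false under its stated hypotheses. We give a counterexample, and
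  prove the claim for coordinate-wise estimators and for affine
  equivariant estimators of maximal breakdown value.
\end{enumerate}
Section~\ref{sec:model} fixes the models, and
Section~\ref{sec:discussion} examines the hypotheses.

\section{Cellwise contamination in parts and in coordinates}
\label{sec:model}

Let $\SD$ be the set of positive vectors in $\R^D$ with a fixed sum, and
let $\mathcal{C}$ rescale a positive vector to that sum. Logarithms of
vectors are taken entrywise.

\begin{definition}[Log-ratio coordinates]
A \emph{contrast matrix} is a matrix $\bV=(v_{jl})\in\R^{D\times(D-1)}$
whose columns form an orthonormal basis of $\bone^{\perp}$. Its rows
$\bv_1^\top,\dots,\bv_D^\top$ thus have Gram matrix
\begin{equation}\label{eq:gram}
  \bV\bV^\top=\mathbf{I}_D-D^{-1}\bone\bone^\top .
\end{equation}
For a positive vector $\bx$, set $\ilr(\bx)=\bV^\top\ln\bx$. Since
$\bV^\top\bone=\bzero$, neither centring $\ln\bx$ nor rescaling $\bx$
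changes this value.
\end{definition}

\begin{definition}[Contamination of the parts]\label{def:simplex}
Let $\bx\in\SD$ be random, and let $G$ be a law on $(0,\infty)$. Draw
factors $\delta_1,\dots,\delta_D$ independently of each other and of
$\bx$. Each is taken from $G$ with probability $\varepsilon$ and equals
$1$ otherwise. The observation is
$\tilde\bx=\mathcal{C}(x_1\delta_1,\dots,x_D\delta_D)$.
\end{definition}

\begin{definition}[Independent contamination of the coordinates]
\label{def:euclid}
In the model with parameters $(\varepsilon^\star,F^\star,G^\star)$ one
observes $\bw^\star+\bxi\in\R^{D-1}$, where
$\xi_l=B_l^\star\eta_l$. The variables $\bw^\star\sim F^\star$,
$B_l^\star\sim\operatorname{Bernoulli}(\varepsilon^\star)$ and
$\eta_l\sim G^\star$ are mutually independent.
\end{definition}

\section{Propagation and non-equivalence}\label{sec:propagation}

Write $\bw=\ilr(\bx)$, $\tilde\bw=\ilr(\tilde\bx)$ and
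$\lambda_j=\ln\delta_j$. As closure does not affect $\ilr$, the induced
perturbation is
\begin{equation}\label{eq:shift}
  \Delta\bw=\tilde\bw-\bw=\bV^\top\boldsymbol{\lambda}
  =\sum_{j=1}^D\lambda_j\bv_j .
\end{equation}

\subsection{The non-equivalence theorem}\label{ssec:main}

\begin{theorem}[Non-equivalence]\label{thm:main}
Let $D\geq3$ and $\varepsilon\in(0,1)$, and suppose that $G$ is not the
point mass at~$1$. Then, for every contrast matrix,
\begin{equation}\label{eq:main}
  \Pr(\Delta\bw=\bzero)\;>\;\prod_{l=1}^{D-1}\Pr(\Delta w_l=0).
\end{equation}
Hence the coordinates of $\Delta\bw$ are dependent, and no independent
cellwise model, whatever its parameters
$(\varepsilon^\star,F^\star,G^\star)$, reproduces the law of
$\Delta\bw$.
\end{theorem}

\begin{proof}
The $\lambda_j$ are i.i.d. Let $\pi(t)=\Pr(\lambda_1=t)$; the hypotheses
give $0<\pi(0)<1$. Put
\[
  c=\sum_t\pi(t)^2=\E[\pi(\lambda_1)]>0 .
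\]
All sums over $t\in\R$ have only countably many nonzero terms, and
$\lambda_1$ need not be discrete.

\smallskip
\emph{Step 1: The whole vector.}
If all the $\lambda_j$ are equal, then $\Delta\bw=\bzero$. By Jensen's
inequality,
\[
  \Pr(\Delta\bw=\bzero)\;\geq\;\sum_t\pi(t)^D
  =\E\bigl[\pi(\lambda_1)^{D-1}\bigr]\;\geq\;c^{D-1}.
\]

\emph{Step 2: Two parts.}
Let $j\neq k$ and $a,b\neq0$. The functions
$\alpha(t)=\Pr(a\lambda_j=t)$ and $\beta(t)=\Pr(-b\lambda_k=t)$ both
have sum of squares $c$. For every $r\in\R$, therefore,
\[
  \Pr(a\lambda_j+b\lambda_k=r)=\sum_t\alpha(t)\beta(t-r)
  =c-\tfrac12\sum_t\bigl(\alpha(t)-\beta(t-r)\bigr)^2\leq c .
\]
Equality holds for at most one $r$. Two such values would make $\beta$
periodic, which is impossible because $0<\sum_t\beta(t)\leq1$.

\smallskip
\emph{Step 3: One coordinate.}
Every column of $\bV$ has norm one and sum zero, so it has at least two
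nonzero entries. Thus $\Delta w_l=a\lambda_j+b\lambda_k-R$, where
$a,b\neq0$ and $R$ is a linear combination of the other $\lambda_i$.
Conditioning on $R$ and applying Step~2 gives
$\Pr(\Delta w_l=0)\leq c$. If the column has a third nonzero entry, then
$R$ is not almost surely constant, and the inequality is strict.

Some column does have a third nonzero entry. Otherwise every $v_{jl}^2$
would be $0$ or $\tfrac12$, whereas $\|\bv_1\|^2=1-1/D$ lies strictly
between $\tfrac12$ and~$1$. Hence
$\prod_l\Pr(\Delta w_l=0)<c^{D-1}$, and Step~1 gives~\eqref{eq:main}.
\end{proof}

\begin{example}[Three parts and a fixed factor]\label{ex:three}
Take $D=3$ and the Helmert basis,
\begin{equation}\label{eq:helmert}
  \bv_1=\bigl(\tfrac1{\sqrt2},\tfrac1{\sqrt6}\bigr)^\top,\quad
  \bv_2=\bigl(-\tfrac1{\sqrt2},\tfrac1{\sqrt6}\bigr)^\top,\quad
  \bv_3=\bigl(0,-\tfrac2{\sqrt6}\bigr)^\top .
\end{equation}
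Let each part be multiplied by $10$ with probability $0.1$, so that
$c=0.82$. The two coordinates are unchanged with probabilities $0.82$
and $0.73$, and both are unchanged with probability $0.73$. The proof
reads $0.73\geq0.82^2>0.82\cdot0.73$.
\end{example}

\begin{remark}[The three descriptive properties]\label{rem:abc}
The original statement also lists three properties of $\Delta\bw$. Each
follows at once from~\eqref{eq:shift}.
\begin{enumerate}[label=(\alph*)]
\item If part $j$ alone is altered, then $\Delta w_l=\lambda_jv_{jl}$.
  Exactly the coordinates with $v_{jl}\neq0$ move, all driven by
  $\lambda_j$. Two nonzero multiples of one nonconstant variable are
  never independent.
\item In that case $\Delta\bw\in\operatorname{span}(\bv_j)$, and
  $\Delta w_l/\Delta w_m=v_{jl}/v_{jm}$ whenever $v_{jm}\neq0$. For
  $l\neq m$ and atomless $G^\star$, conditioning on $\eta_m$ shows that
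  $\eta_l/\eta_m$ takes this value with probability zero.
\item If exactly two parts $j,k$ are altered, then
  $\Delta\bw=\lambda_j\bv_j+\lambda_k\bv_k$. The two vectors span a
  plane, since by~\eqref{eq:gram} their Gram determinant is $1-2/D>0$.
\end{enumerate}
\end{remark}

\begin{remark}[Atoms]\label{rem:atoms}
The zero-probability assertion in~(b) is false for general $G^\star$.
In the basis~\eqref{eq:helmert}, part~$1$ gives the ratio $\sqrt3$. If
$G^\star$ is uniform on $\{1/\sqrt2,1/\sqrt6\}$, then
$\eta_1/\eta_2=\sqrt3$ with probability $1/4$. Such laws cannot be set
aside: for discrete $G$ the vector $\Delta\bw$ is discrete, so only a
discrete $G^\star$ could match it. Nor are the laws of $\Delta\bw$ and
$\bxi$ mutually singular when $\varepsilon^\star<1$, since both have an
atom at $\bzero$. Inequality~\eqref{eq:main} separates them in all cases.
\end{remark}

\subsection{The distribution of the observed vector}\label{ssec:observed}

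Theorem~\ref{thm:main}, like the original argument, compares
perturbations of the clean vector. One may instead compare only the laws
of the observed vectors. Some restriction on $F^\star$ is then
necessary, because $\varepsilon^\star=0$ with $F^\star$ the law of
$\tilde\bw$ matches trivially. We record two natural restrictions. The
proof is the classical finite-difference method for the
Darmois--Skitovich theorem \citep[Chapter~3]{Kagan1973}. Here
\eqref{eq:gram} makes four differences sufficient for every $D$, so
Marcinkiewicz's theorem is again unnecessary.

\begin{proposition}[Non-equivalence of observed laws]\label{prop:observed}
Under the hypotheses of Theorem~\ref{thm:main}, suppose that $\bw$ and
$\bw^\star$ have the same law, or that both are normal. Then $\tilde\bw$
and $\bw^\star+\bxi$ have different laws.
\end{proposition}

\begin{proof}
Suppose that the laws agree. Let $\varphi$ be the characteristic
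function of $\lambda_1$. Near zero, $f=\ln|\varphi|^2$ is continuous,
even and nonpositive, with $f(0)=0$. Apply $\ln|\cdot|^2$ to the
characteristic functions of the two observed vectors. For small $\bt$
this gives
\begin{equation}\label{eq:cf}
  \sum_{i=1}^D f(\bv_i^\top\bt)=\sum_{l=1}^{D-1}g(t_l)+Q(\bt),
\end{equation}
where $g$ comes from $\xi_1$ and $Q$ is a quadratic form, equal to zero
when the clean laws agree.

As $\bV$ has at least $2(D-1)>D$ nonzero entries, some row $j$ has two,
say $v_{jl}$ and $v_{jm}$. Choose distinct $k,k'\neq j$ and set
\[
  \ba_1=\be_l/v_{jl},\quad \ba_2=\be_m/v_{jm},\quad
  \ba_3=\bv_j-\bv_k,\quad \ba_4=\bv_j-\bv_{k'},
\]
with $\be_l$ the $l$th unit vector. Each has inner product $1$ with
$\bv_j$. Take successive differences of~\eqref{eq:cf} with increments
$s\ba_1,\dots,s\ba_4$, for small $s$. The first two remove the $g$-terms,
and any three remove $Q$. By~\eqref{eq:gram}, every $\bv_i$ with
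$i\neq j$ is orthogonal to $\ba_3$ or to $\ba_4$, so only the term $i=j$
remains. Hence all fourth differences of $f$ vanish on some interval
$[-\rho,\rho]$.

On each grid $\{i\rho/N:|i|\leq N\}$, $N\geq2$, the function $f$ is
therefore a polynomial of degree at most three. Being even and zero at
the origin, it equals $f(\rho)u^2/\rho^2$ there, and by continuity on
all of $[-\rho,\rho]$. So the characteristic function $|\varphi|^2$ of
$\lambda_1-\lambda_2$ agrees near zero with that of a centred, possibly
degenerate, normal law. A law whose characteristic function is smooth
near zero has all moments, given by the derivatives at zero
\citep[Section~2.3]{Lukacs1970}, and normal laws are determined by their
moments \citep[Section~30]{Billingsley1995}. Thus $\lambda_1-\lambda_2$
is normal or identically zero. This contradicts
$0<\Pr(\lambda_1=\lambda_2)\leq\max_t\pi(t)<1$.
\end{proof}

\section{Breakdown values in parts and in coordinates}
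\label{sec:breakdown}

Put $p=D-1$, and let $T$ be an estimator computed from the $n\times p$
matrix $\bW$ of ilr coordinates. A family of altered samples
\emph{breaks} $T$ if a given divergence between their estimates and
$T(\bW)$ is unbounded. Let $\mS$, $\mR$ and $\mrow$ be the least numbers
of raw cells, ilr cells and rows whose replacement breaks $T$. Each cell
belongs to one row, so
\begin{equation}\label{eq:row}
  \mrow\leq\min(\mS,\mR).
\end{equation}
The two cellwise breakdown values are $\mS/(nD)$ and $\mR/(np)$. Their
ratio is $(D-1)/D$ exactly when $\mS=\mR$.

\subsection{The column-concentration hypothesis}

\citet[Theorem~4.6]{Templ2026} asserts that $\mS\leq\mR$ whenever $\mR$
cells in one ilr column can break $T$. Theorem~4.8 there asserts
equality if breakdown requires $\mR$ altered cells in one column, or
$\mR$ altered rows. Either requirement gives $\mrow\geq\mR$, so the
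bound $\mS\geq\mR$ follows from~\eqref{eq:row}. The reverse bound can
fail, because a raw cell also moves the other columns.

\begin{example}[A counterexample to the general bound]\label{ex:counter}
In the basis~\eqref{eq:helmert}, let
\[
  T(\bW)=\frac1n\sum_{i=1}^n\frac{w_{i1}}{1+w_{i2}^2},
\]
with absolute difference as the divergence. One cell in the first column
breaks $T$. Thus $\mR=1$, and all the hypotheses just listed hold. One
raw cell can only change one summand, to
\[
  \frac{w_{i1}+sv_{j1}}{1+(w_{i2}+sv_{j2})^2},\qquad s\in\R .
\]
This is bounded in $s$, since $v_{j2}\neq0$ for every $j$. Two raw cells
can move a row anywhere in the plane. Hence $\mS=2>\mR$.
\end{example}

\subsection{Exact breakdown for the standard estimators}

\begin{proposition}[The factor $(D-1)/D$]\label{prop:breakdown}
We have $\mS=\mR=\mrow$ in each of the following cases.
\begin{enumerate}[label=\textup{(\roman*)}]
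\item There are statistics $T_1,\dots,T_p$, with $T_l$ depending only on
  column $l$, such that a family of samples breaks $T$ if and only if it
  breaks some $T_l$.
\item $T$ includes an affine equivariant scatter estimator $\Sig$, and
  eigenvalues tending to $0$ or $\infty$ count as breakdown. The $n>p$
  rows of $\bW$ are in general position, and
  $\mrow=\lfloor(n-p+1)/2\rfloor$.
\end{enumerate}
\end{proposition}

\begin{proof}
By~\eqref{eq:row}, it suffices to break $T$ with $\mrow$ cells of either
kind.

\smallskip
\emph{Part (i).}
Replacing $\mrow$ rows breaks some $T_l$, and only the new entries in
column $l$ matter to $T_l$. Each such entry can be produced by changing
one ilr cell. By~\eqref{eq:shift}, it can also be produced by changing
one raw part $j$ with $v_{jl}\neq0$.

\smallskip
\emph{Part (ii).}
We use the stretching argument of \citet{Davies1987}, with the direction
$\ba\neq\bzero$ prescribed. Any $p+1$ data points span a simplex, which
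has a facet not parallel to $\ba$. Write the hyperplane of that facet as
$\bu^\top\bw=b$ with $\bu^\top\ba=1$. For $s>0$ the affine map
\[
  A_s(\bw)=\bw+(s-1)(\bu^\top\bw-b)\,\ba
\]
fixes $p$ data points and moves all points parallel to $\ba$. It has
determinant $s$ and inverse $A_{1/s}$.

Divide the other $n-p$ points into two groups of size at most
$\lceil(n-p)/2\rceil=\mrow$. Form $\bW'$ by applying $A_s$ to the first
group only, and $\bW''$ by applying $A_{1/s}$ to the second group only.
Then $A_s$ maps $\bW''$ to $\bW'$, so
$\det\Sig(\bW')=s^2\det\Sig(\bW'')$. As $s\to\infty$, one of these two
families breaks $T$. Each moved point costs one ilr cell if $\ba=\be_1$,
and one raw cell if $\ba=\bv_1$.
\end{proof}

\begin{remark}[Estimators covered]
Case~(i) contains the coordinate-wise $M$-estimators of location and
scale. At samples in general position, the rowwise breakdown value
$\lfloor(n-p+1)/2\rfloor/n$ required in case~(ii) is attained by the
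minimum covariance determinant estimator with
$h=\lfloor(n+p+1)/2\rfloor$, and by $S$- and $\tau$-estimators tuned for
maximal breakdown \citep{Davies1987,LopuhaaRousseeuw1991,Lopuhaa1991}.
Their cellwise breakdown value on $\SD$ is therefore
$\lfloor(n-D+2)/2\rfloor/(nD)$, which tends to $1/(2D)$.
\end{remark}

\section{Discussion}\label{sec:discussion}

Non-equivalence can be read off from the frequency of unperturbed rows.
Scale invariance makes a common factor invisible, which bounds that
frequency from below. It also forces each coordinate to involve at least
two parts, which bounds the marginal frequencies from above. The sizes
and directions of the errors never have to be examined.

\subsection*{Assumptions and limitations}

\begin{enumerate}[label=(\alph*)]
\item \textbf{The hypotheses of the main theorem.}
  None can be removed. For $D=2$ there is only one coordinate. If
  $\varepsilon=0$ or $G(\{1\})=1$, then $\Delta\bw=\bzero$. If
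  $\varepsilon=1$ and $G$ is log-normal, then $\Delta\bw$ has i.i.d.\
  normal coordinates.
\item \textbf{A common contamination law.}
  Steps~1 and~2 use that the factors are identically distributed, as
  they are in the original model. We make no claim about
  \eqref{eq:main} for part-specific rates.
\item \textbf{Scope of the breakdown result.}
  Proposition~\ref{prop:breakdown} covers two classes of estimators. By
  Example~\ref{ex:counter}, it cannot be extended to all estimators with
  a column-concentrated witness.
\end{enumerate}

\section*{Data Availability Statement}
The paper is theoretical and involves no data.

\end{document}
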